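# A SHORT PROOF OF *m* OUT OF *n* BOOTSTRAP CONSISTENCY FOR CRITERION-BASED PIVOTS UNDER NONSTANDARD CONDITIONS

Claude

*Autonomous unpublished manuscript*

Consider the amount by which the maximum of an M-estimation criterion falls when a subvector of the parameter is held at its true value. The main theorem of Lee and Yang (2020) gives the weak limit of this pivot under nonstandard conditions and asserts that the $m$ out of $n$ bootstrap estimates it consistently. We prove both assertions by one short argument. Conditioning on the resampling counts reduces the pivot and its bootstrap version, simultaneously, to maxima over fixed finite sets. A one-line comparison of characteristic functions then settles the bootstrap. No functional limit theorem is used, and the original tail condition is relaxed to Lindeberg's condition. We add three mild conditions on the parameter space and the population criterion, and show by examples that the theorem is false if any one of them is omitted. The distribution functions converge at every nonzero point. At zero, convergence may fail if the limit has an atom there.

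*MSC2020 subject classifications.* 62G09, 62G15, 62G20.

*Key words and phrases.* Characteristic function, confidence region, $m$ out of $n$ bootstrap, M-estimator, pivot.

## 1. Introduction

Let $\mathcal X_n=(X_1,\dots,X_n)$ consist of independent observations with common distribution $F$, and let $\xi_F=(\theta_F,\psi_F)\in\mathbb R^d\times\mathbb R^{p-d}$ maximise $\xi\mapsto\mathbb E_F[b_{\xi,\eta_F}(X_1)]$, where $\eta_F\in\mathbb R^q$ is a nuisance parameter with estimator $\hat\eta_n$. A confidence region for $\theta_F$ can be formed from those $\theta$ at which the profile of $\hat B_n(\xi)=n^{-1}\sum_{i=1}^n b_{\xi,\hat\eta_n}(X_i)$ is nearly maximal. Lee and Yang [12] calibrate this region by the $m$ out of $n$ bootstrap. Their Theorem 3.1, which justifies the calibration, allows nonsmooth criteria, nonregular rates, boundary parameters and limit processes with several maximisers.

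Earlier theory deals mostly with the M-estimator itself. Its nonstandard limits are derived in [9] and [14], Section 3.2, by finding the rate of convergence and then the weak limit of a localised criterion process. Consistency of the $m$ out of $n$ bootstrap is shown by [3] for convex criteria, by [11] with estimated nuisance parameters, and by [10] for parameters in Banach spaces. Other consistent resampling schemes are given in [6, 8]. For general statistics, [2] relates sampling with and without replacement through the effect of ties, and [4] recasts conditional weak convergence as unconditional convergence with two bootstrap replicates.

Our proof of the theorem of [12] rests on two observations. First, given the resampling counts, the bootstrap criterion is a weighted sum of independent observations from $F$. The hypotheses on $F$ therefore apply to it directly, and each estimate is proved once for the sample and the bootstrap together. Second, the pivot involves only maximal values, so it can be approximated by maxima over fixed finite sets. The only step that conditions on the data is then the comparison of two $m$th powers in (A.8) below. The proof needs symmetrisation, Dudley's bound for random signs and the Lindeberg theorem. It needs no ordinary or conditional functional central limit theorem, no Poissonisation or multiplier inequality, no argmax theorem, and no separate rate calculation for the bootstrap.

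The individual devices are classical. The dyadic shells and the symmetrisation of squared functions come from [9] and from Theorems 2.11.1 and 3.2.5 of [14]. Treating the counts as weights is familiar from [13], and the rarity of ties is exploited in [2]. Characteristic functions have long been used for bootstrapped sums; see, for example, [1]. The contribution here is their arrangement. The original proof appears in a supplement to [12] that we were unable to consult, so we make no line-by-line comparison with it.

Section 2 recalls the method. Section 3 states the theorem and the corrections that its printed form requires, and Section 4 gives the corresponding counterexamples. Section 5 concludes. The proofs are in the Appendix.

## 2. Method

We use the notation of [12]. The parameter space is $\Xi\times\mathcal H\subset\mathbb R^p\times\mathbb R^q$, and all estimators take values in it. Put $\Xi_2(\theta)=\{\psi:(\theta,\psi)\in\Xi\}$ and
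$$\Xi_F^\dagger=\{a(\xi-\xi_F):a\ge0,\ \xi\in\Xi\},\qquad \Xi_{F,2}^\dagger=\{u:(0,u)\in\Xi_F^\dagger\}.$$
Write $Pf=\mathbb E_F[f(X_1)]$, $\Psi(\xi,\eta)=Pb_{\xi,\eta}$ and $g_{s,t}=b_{\xi_F+s,\eta_F+t}-b_{\xi_F,\eta_F+t}$. A constant $\nu>0$ and positive numbers $r_n\uparrow\infty$ are assumed to satisfy:

**(G1)** as $\epsilon\downarrow0$, $\epsilon^{-\nu}Pg_{\epsilon s,0}\to\Lambda(s)$ uniformly on each compact $\mathcal K\subset\Xi_F^\dagger$, where $\Lambda\not\equiv0$ is uniformly continuous on each such $\mathcal K$;

**(G2)** $n^{-1}r_n^{2\nu}P(g_{s_1/r_n,0}\,g_{s_2/r_n,0})\to\Sigma(s_1,s_2)$ for $s_1,s_2\in\Xi_F^\dagger$, where $\Sigma\not\equiv0$.

Let $\hat\xi_n=(\hat\theta_n,\hat\psi_n)$ and $\tilde\psi_n(\theta)$ be approximate maximisers of $\hat B_n$ over $\Xi$ and of $\hat B_n(\theta,\cdot)$ over $\Xi_2(\theta)$. Draw $X_1^*,\dots,X_m^*$ from $\mathcal X_n$ with replacement. Given a nuisance estimator $\hat\eta_n^*$, define $\hat\xi_n^*$ and $\tilde\psi_n^*(\theta)$ in the same way from $\hat B_n^*(\xi)=m^{-1}\sum_{i=1}^m b_{\xi,\hat\eta_n^*}(X_i^*)$. The pivot and its bootstrap version are
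$$\Pi_n(\theta)=r_n^\nu\{\hat B_n(\hat\xi_n)-\hat B_n(\theta,\tilde\psi_n(\theta))\},\qquad
\Pi_n^*(\theta)=r_m^\nu\{\hat B_n^*(\hat\xi_n^*)-\hat B_n^*(\theta,\tilde\psi_n^*(\theta))\}.$$
The confidence region is $\{\theta:\Pi_n(\theta)\le\hat G_n^{-1}(1-\alpha)\}$, where $\hat G_n(x)=\mathrm{pr}(\Pi_n^*(\hat\theta_n)\le x\mid\mathcal X_n)$.

## 3. Theory

Let $G_\delta$ be a measurable envelope of
$$\mathcal G_\delta=\{g_{s,t}:|(s,t)|\le\delta,\ (\xi_F+s,\eta_F+t)\in\Xi\times\mathcal H\}.$$
Let $\mathcal G_\delta(\epsilon)$ consist of the differences $g_{s_1,t_1}-g_{s_2,t_2}$ of its members with $|(s_1,t_1)-(s_2,t_2)|\le\epsilon$. Write $N(\epsilon,\mathcal F,Q)$ for the $L_2(Q)$ covering number and $d_H$ for Hausdorff distance.

The pivots are assumed measurable. Other probabilities and expectations are outer ones where necessary. The symbols $o_p$ and $O_p$ refer to the joint law of the data and the resample. The conditions of [12] are as follows, with (A6) weakened:

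**(A1)** $r_n(\hat\eta_n-\eta_F)=o_p(1)$;

**(A2)** $\hat\xi_n$ and $\tilde\psi_n(\theta_F)$ are $O_p(1)$ and attain the suprema of $\hat B_n$ and $\hat B_n(\theta_F,\cdot)$ to within $o_p(r_n^{-\nu})$;

**(A3)** $\xi_F$ is the only maximiser of $\Psi(\cdot,\eta_F)$, and $Pg_{s,0}\le-C_0|s|^\nu$ for some $C_0>0$ and all small $s\in\Xi-\xi_F$;

**(A4)** $\Psi(\cdot,\eta)\to\Psi(\cdot,\eta_F)$ as $\eta\to\eta_F$, uniformly on each compact $\mathcal K\subset\Xi$, and $|Pg_{s,t}-Pg_{s,0}|\le K_0|s|^{\nu_1}|t|^{\nu_2}$ for small $s,t$, where $K_0,\nu_1,\nu_2>0$ and $\nu_1\le\nu\le\nu_1+\nu_2$;

**(A5)** each class $\mathcal B_R=\{b_{\xi,\eta}:(\xi,\eta)\in\Xi\times\mathcal H,\ |(\xi,\eta)|\le R\}$ is Glivenko–Cantelli, in the usual almost sure sense;

**(A6)** for all $c,\epsilon>0$,
$$n^{-1}r_n^{2\nu}P\big[G_{c/r_n}^2;\ G_{c/r_n}>\epsilon n r_n^{-\nu}\big]\to0,$$
and $PG_\delta^2=O(\varphi(\delta)^2)$ as $\delta\downarrow0$, where $\varphi\ge0$, $r_n^\nu n^{-1/2}\varphi(1/r_n)=O(1)$ and, for some $\alpha_0<\nu$, $\varphi(a\delta)\le a^{\alpha_0}\varphi(\delta)$ for all $a\ge1$ and small $\delta$;

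**(A7)** for some $\delta_0>0$, the function $\bar N(v)=\sup_{\delta<\delta_0}\sup_QN(v\|G_\delta\|_{Q,2},\mathcal G_\delta,Q)$, with $Q$ finitely discrete, satisfies $\int_0^1\{\log\bar N(v)\}^{1/2}dv<\infty$, and, for all $c>0$ and $\delta_n\downarrow0$,
$$n^{-1}r_n^{2\nu}\sup\{Pf^2:f\in\mathcal G_{c/r_n}(\delta_n/r_n)\}\to0;$$

**(A8)** if $\mathcal F$ is $\mathcal G_\delta$, $\mathcal G_\delta(\epsilon)$ or $\{f^2:f\in\mathcal G_\delta(\epsilon)\}$, then $\sup_{f\in\mathcal F}|\sum_{i=1}^n e_if(X_i)|$ is measurable on the completed space for all $n$ and $e\in\mathbb R^n$.

For the bootstrap, [12] assumes in addition:

**(B1)** $m\to\infty$ and $m/n\to0$;

**(B2)** $r_m(\hat\eta_n^*-\hat\eta_n)=o_p(1)$;

**(B3)** $\hat\xi_n^*$ and $\tilde\psi_n^*(\hat\theta_n)$ are $O_p(1)$ and attain the suprema of $\hat B_n^*$ and $\hat B_n^*(\hat\theta_n,\cdot)$ to within $o_p(r_m^{-\nu})$;

**(B4)** $d_H(\Xi_2(\theta),\Xi_2(\theta_F))\le C_H|\theta-\theta_F|$ for some $C_H$ and all $\theta$ near $\theta_F$ with $\Xi_2(\theta)$ nonempty.

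In [12] the truncation level in (A6) is $\epsilon n^{\tau_0}r_n^{-\nu}$ for some $\tau_0<3/4$, which gives a stronger condition than ours.

Three further conditions are needed, although they are not listed in [12]:

**(C1)** for each $s\in\Xi_F^\dagger$, $\xi_F+s/r_n\in\Xi$ for all large $n$;

**(C2)** (G1) and (A4) hold with "bounded" in place of "compact";

**(C3)** $\sup\{\Psi(\xi,\eta_F):\xi\in\Xi,\ \delta\le|\xi-\xi_F|\le R\}<\Psi(\xi_F,\eta_F)$ whenever $0<\delta<R$.

They follow from the other conditions if $\Xi$ is closed, $\Psi(\cdot,\eta_F)$ is upper semicontinuous, and either $\xi_F$ is an interior point or $\Xi$ is a convex polyhedron, as it is under order restrictions. Indeed, $\Xi_F^\dagger$ is then closed and agrees with $\Xi-\xi_F$ near the origin, and the supremum in (C3) is over a compact set.

**THEOREM 3.1.** *Assume* (G1), (G2), (A1)–(A8) *and* (C1)–(C3). *There is a Gaussian process $\mathbb Z$ on $\Xi_F^\dagger\times\Xi_{F,2}^\dagger$, with continuous paths that are bounded on bounded sets, mean $\Lambda(s)-\Lambda(0,u)$ and covariance*
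$$\Sigma(s_1,s_2)+\Sigma((0,u_1),(0,u_2))-\Sigma(s_1,(0,u_2))-\Sigma((0,u_1),s_2),$$
*such that $T=\sup_{s\in\Xi_F^\dagger}\inf_{u\in\Xi_{F,2}^\dagger}\mathbb Z(s,u)$ is almost surely finite. For every $x$ with $\mathrm{pr}(T=x)=0$:*

(i) $\mathrm{pr}_F(\Pi_n(\theta_F)\le x)\to\mathrm{pr}(T\le x)$;

(ii) *if* (B1)–(B4) *also hold, $\hat G_n(x)\to\mathrm{pr}(T\le x)$ in probability.*

These are the two weak convergence assertions of [12]. They are written there for every real $x$. The next result, which is not used in proving Theorem 3.1, shows that only $x=0$ can be an exception.

**PROPOSITION 3.1.** *Under the conditions of Theorem* 3.1(i), *$\mathrm{pr}(T=x)=0$ for every $x\ne0$.*

REMARK 3.1. In [12], $\mathbb Z$ is described as an element of $\ell^\infty(\Xi_F^\dagger\times\Xi_{F,2}^\dagger)$. This has to be read on bounded subsets, since $\Lambda$ is nonzero and homogeneous of degree $\nu$, and hence unbounded.

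REMARK 3.2. Conditions (A5), (C3) and the first half of (A4) are used only to show that the approximate maximisers are consistent. They can be dropped when consistency is known.

REMARK 3.3. The proof of Proposition 3.1 combines a scaling identity with the convexity argument behind Lemma 2.6 of [9]. Continuity of the distribution function of a Gaussian maximiser, a related but different question, is studied in [5], which also discusses the self-similarity of such limits.

## 4. Examples

In these examples there is no nuisance parameter $\eta$, $X_1$ and $U$ are standard normal in $\mathbb R^p$, $\xi_F=0$, $\nu=2$ and $r_n=n^{1/2}$. Except where stated, $b_\xi(x)=\xi^\top x-|\xi|^2/2$.

Each $\Xi$ is compact and each $b_\xi$ is affine in $x$ with bounded coefficients, so the entropy, measurability and Glivenko–Cantelli requirements hold. The other conditions in (G1), (G2) and (A1)–(A8) hold in their original form, with $\Lambda(s)=-|s|^2/2$, $\Sigma(s_1,s_2)=s_1^\top s_2$, $\varphi(\delta)=\delta$, $\tau_0=2/3$ and, for small $\delta$, $G_\delta(x)=\delta|x|+\delta^2$. Each of the first three examples violates exactly one of (C1)–(C3).

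**4.1. An isolated parameter value.** Let $p=d=1$ and $\Xi=\{-1\}\cup[0,1]$. Then $\Xi_F^\dagger=\mathbb R$, so (C1) fails and $T=U^2/2$. The actual weak limit of $\Pi_n(0)$ is $(U^+)^2/2$.

**4.2. A cone that is not closed.** Let $p=d=2$ and let $\Xi$ be the closed unit disc centred at $(1,0)$. On the boundary circle, set $b_\xi(x)=\xi^\top x-|\xi|^2/4$. The cone is the open right half-plane together with the origin. In any compact subset of the cone, the points $s$ with $\epsilon s$ on the circle tend uniformly to $0$ as $\epsilon\downarrow0$. Thus (G1) holds, although (C2) fails. Here $T=\{(U_1^+)^2+U_2^2\}/2$. Maximising separately over the open disc and the circle shows that the actual limit is $\max(T,U_2^2)$.

**4.3. A maximum that is not separated.** Let $p=d=1$ and $\Xi=[-1,2]$, with $b_\xi(x)=x-(\xi-1)$ for $\xi>1$. The population maximiser is unique, but (C3) fails. Since $\Pi_n(0)\ge\sum_iX_i-o_p(1)$, the pivot is not tight.

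**4.4. An atom at zero.** Let $p=2$, $d=1$ and $\Xi=[0,1]\times[-1,1]$, so that (C1)–(C3) hold. Take $\hat\xi_n$ to be the exact maximiser and $\tilde\psi_n(0)$ to be at distance $1/n$ from the exact profile maximiser, as (A2) permits. Then $\Pi_n(0)>0$ always, whereas $T=(U_1^+)^2/2$ vanishes with probability $1/2$. Hence (i) fails at $x=0$.

## 5. Conclusion

Under (C1)–(C3), both parts of Lee and Yang's theorem follow from one finite approximation and hold at every $x\ne0$. The proof isolates three uses of $m=o(n)$. It makes ties rare, it makes the error of $\hat\theta_n$ negligible on the scale $1/r_m$, and it makes the bootstrap characteristic function close to that of a fresh sample of size $m$. We have not treated the perturbation bootstrap or the triangular arrays also considered in [12].

## APPENDIX: PROOFS

### A.1. Preliminaries

Translate so that $\xi_F=0$ and $\eta_F=0$. We treat two cases together.

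- In the *sample case*, $k=n$, $w_i=1$, $\bar\Pi=\Pi_n(0)$ and $(\bar\xi,\bar\theta,\bar\psi,\bar\eta)=(\hat\xi_n,0,\tilde\psi_n(0),\hat\eta_n)$.
- In the *bootstrap case*, $k=m$, $w_i$ is the number of times that index $i$ is drawn, $\bar\Pi=\Pi_n^*(\hat\theta_n)$ and $(\bar\xi,\bar\theta,\bar\psi,\bar\eta)=(\hat\xi_n^*,\hat\theta_n,\tilde\psi_n^*(\hat\theta_n),\hat\eta_n^*)$.

Write $r=r_k$. In both cases $r\bar\eta=o_p(1)$, the vector $w$ is independent of $\mathcal X_n$, and
$$\sum_{i=1}^nw_i=k,\qquad \mathbb E\sum_{i=1}^nw_i(w_i-1)=o(k),\tag{A.1}$$
since this expectation equals $0$ or $m(m-1)/n$. Put $a_i=r^\nu w_i/k$ and
$$V_nf=\sum_ia_i\{f(X_i)-Pf\},\qquad Z_n(s)=\sum_ia_i\,g_{s/r,\bar\eta}(X_i)\quad(s\in r\Xi).$$
Then $Z_n(0)=0$ and $\bar\Pi=Z_n(r\bar\xi)-Z_n(r\bar\theta,r\bar\psi)$. Let $Z_n^0$ denote $Z_n$ with $\bar\eta$ replaced by $0$, and let $\|V_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|V_nf|$.

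The letter $C$ denotes constants that may change from line to line. Fix $\delta_1\in(0,\delta_0)$ so small that the local bounds in (A3), (A4) and (A6) apply up to radius $\delta_1$. By (A6), for all large $k$,
$$k^{-1}r_k^{2\nu}PG_{c/r_k}^2\le Cc^{2\alpha_0}\qquad(1\le c\le\delta_1r_k).\tag{A.2}$$

We use two standard inequalities for independent random signs $\varepsilon_i$, independent of everything else. *Symmetrisation* ([14], Lemma 2.3.6) states that, for constants $e_i$ and a class $\mathcal F$ of integrable functions,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ie_i\{f(X_i)-Pf\}\Big|\le2\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\varepsilon_ie_if(X_i)\Big|.$$
*Dudley's bound* ([14], Lemma 2.2.7 and Corollary 2.2.8) states that, if $A\subset\mathbb R^n$ has Euclidean covering numbers $N(v,A)$ and $\sigma=\sup_{y\in A}|y|$, then, with $C$ universal,
$$\mathbb E\sup_{y\in A}\Big|\sum_i\varepsilon_iy_i\Big|\le C\int_0^\sigma\{1+\log N(v,A)\}^{1/2}dv.$$
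We always apply the first given $w$ and the second given $(w,\mathcal X_n)$. Condition (A8) justifies the intervening use of Fubini's theorem.

### A.2. Reduction to finite sets

**LEMMA A.1.** *In both cases:*

(a) *$\mathbb E\|V_n\|_{\mathcal G_{c/r}}\le Cc^{\alpha_0}$ for all large $n$ and $1\le c\le\delta_1r$;*

(b) *$\lim_{\delta\downarrow0}\limsup_n\mathbb E\|V_n\|_{\mathcal G_{c/r}(\delta/r)}=0$ for each $c\ge1$;*

(c) *$r^{-\nu}\|V_n\|_{\mathcal B_R}=o_p(1)$ for each $R$.*

PROOF. Put $Y_i=a_iG_{c/r}(X_i)$ and $J(z)=\int_0^z\{1+\log\bar N(v)\}^{1/2}dv$. By (A.1) and (A.2), the vector $Y=(Y_i)$ satisfies $\mathbb E|Y|^2\le Cc^{2\alpha_0}$. The set
$$A=\{(a_ig(X_i))_{i\le n}:g\in\mathcal G_{c/r}\}$$
lies in the ball of radius $|Y|$. Taking $Q$ with masses proportional to $a_i^2$ at the $X_i$ gives $N(v|Y|,A)\le\bar N(v)$. The two inequalities therefore bound the expectation in (a) by $CJ(1)\mathbb E|Y|$, which proves (a).

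For (b), fix $c$ and let $M=\max_iY_i$. Separate the indices with $w_i=1$ from those with $w_i\ge2$, for which $w_i^2\le2w_i(w_i-1)$. For every $\epsilon>0$ this gives
$$\mathbb EM^2\le\epsilon^2+\frac{r^{2\nu}}kP\big[G_{c/r}^2;\,G_{c/r}>\epsilon kr^{-\nu}\big]+\frac{2r^{2\nu}}{k^2}PG_{c/r}^2\;\mathbb E\sum_iw_i(w_i-1).$$
Hence $\mathbb EM^2\to0$, by (A6), (A.1) and (A.2).

Let $\mathcal F=\mathcal G_{c/r}(\delta/r)$, $A'=\{(a_if(X_i))_{i\le n}:f\in\mathcal F\}$ and $\sigma=\sup_{y\in A'}|y|$. Since $A'\subset A-A$, we have $N(2v|Y|,A')\le\bar N(v)^2$. The map $(y_i)\mapsto(y_i^2)$ is $4M$-Lipschitz on the box $\{|y_i|\le2Y_i\text{ for all }i\}$, which contains $A'$ and $0$. Applying the two inequalities to the squared functions yields
$$\mathbb E\sigma^2\le Ck^{-1}r^{2\nu}\sup_{f\in\mathcal F}Pf^2+CJ(1)\,\mathbb E(M|Y|).$$
By (A7) and the Cauchy–Schwarz inequality, $\lim_{\delta\downarrow0}\limsup_n\mathbb E\sigma^2=0$. Now apply the two inequalities to $\mathcal F$ itself. As $J$ is increasing and concave, for every $z\in(0,1]$,
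$$\mathbb E\|V_n\|_{\mathcal F}\le C\,\mathbb E\Big[|Y|\,J\Big(\frac{\sigma}{2|Y|}\Big)\Big]\le CJ(z)\{\mathbb E|Y|+z^{-1}\mathbb E\sigma\}.$$
Let $n\to\infty$, then $\delta\downarrow0$, then $z\downarrow0$.

For (c), let $\bar b$ be the measurable cover of $\sup_{b\in\mathcal B_R}|b-Pb|$. By (A5), $\bar b(X_n)/n\to0$ almost surely, so $P\bar b<\infty$ by the Borel–Cantelli lemma. Split $w_i=\mathbf 1\{w_i\ge1\}+(w_i-1)^+$. By (A.1), the second part contributes at most $k^{-1}P\bar b\;\mathbb E\sum_i(w_i-1)^+=o(1)$ in mean. Given $w$, the first part selects an independent sample from $F$ of size $k-o_p(k)$, to which (A5) applies. ∎

**LEMMA A.2.** *In both cases, with $s,s'$ ranging over $r\Xi$, we have $\sup_{|s|\le c}|Z_n(s)-Z_n^0(s)|=o_p(1)$ and*
$$\lim_{\delta\downarrow0}\limsup_n\mathrm{pr}\Big(\sup_{|s|,|s'|\le c,\ |s-s'|\le\delta}|Z_n(s)-Z_n(s')|>\epsilon\Big)=0\tag{A.3}$$
*for all $c,\epsilon>0$. Moreover,*
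$$\lim_{c\to\infty}\limsup_n\mathrm{pr}\big(Z_n(s)>-C_0|s|^\nu/4\text{ for some }s\text{ with }c\le|s|\le\delta_1r/4\big)=0.\tag{A.4}$$

PROOF. Write $Z_n(s)=V_ng_{s/r,\bar\eta}+\Lambda_n(s)$, where $\Lambda_n(s)=r^\nu\{\Psi(s/r,\bar\eta)-\Psi(0,\bar\eta)\}$. By (A4) and $\nu\le\nu_1+\nu_2$, with probability tending to one,
$$|\Lambda_n(s)-r^\nu Pg_{s/r,0}|\le K_0|s|^{\nu_1}|r\bar\eta|^{\nu_2}\qquad(|s|\le\delta_1r).$$
Since $r\Xi\subset\Xi_F^\dagger$, (G1) and (C2) give $\sup_{|s|\le c}|\Lambda_n(s)-\Lambda(s)|=o_p(1)$. This also holds with $\bar\eta$ replaced by $0$. The first two claims now follow from Lemma A.1(b) and the uniform continuity of $\Lambda$ on bounded sets.

The same display, (A3) and $\nu_1\le\nu$ show that, with probability tending to one, $|r\bar\eta|\le1$ and $\Lambda_n(s)\le-C_0|s|^\nu/2$ for $1\le|s|\le\delta_1r$. On this event, a point $s$ as in (A.4) with $1\le2^jc\le|s|<2^{j+1}c$ forces
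$$\|V_n\|_{\mathcal G_{2^{j+2}c/r}}>C_0(2^jc)^\nu/4,\qquad 2^{j+2}c\le\delta_1r.$$
By Lemma A.1(a) and Markov's inequality, these events have total probability at most $C\sum_{j\ge0}(2^jc)^{\alpha_0-\nu}$, which tends to zero as $c\to\infty$. ∎

Put $K_1=\Xi_F^\dagger$ and $K_2=\{0\}\times\Xi_{F,2}^\dagger$. For $l=1,2$, fix finite sets $D_{l1}\subset D_{l2}\subset\cdots\subset K_l$ that contain $0$ and have union dense in $K_l$. By (C1), each $D_{lj}$ lies in $r\Xi$ for large $n$. Define
$$T_{nj}=\max_{D_{1j}}Z_n^0-\max_{D_{2j}}Z_n^0.$$

**LEMMA A.3.** *In both cases, $\lim_{j\to\infty}\limsup_n\mathrm{pr}(|\bar\Pi-T_{nj}|>\epsilon)=0$ for every $\epsilon>0$.*

PROOF. Fix $l$. Suppose that random sets $S_n\subset r\Xi$ and points $s_n\in S_n$ satisfy
$$d_H(S_n,K_l\cap r\Xi)=o_p(1),\qquad s_n/r=O_p(1),\qquad Z_n(s_n)\ge\sup_{S_n}Z_n-o_p(1).\tag{A.5}$$
Each fixed $s\in K_l$ is within $o_p(1)$ of $S_n$, by (C1). Hence (A.3) gives
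$$Z_n(s_n)\ge\max_{D_{lj}}Z_n-o_p(1)\ge-o_p(1)\qquad\text{for each }j.\tag{A.6}$$
By Lemma A.1(c), (A4) and (C2),
$$\Psi(s_n/r,0)-\Psi(0,0)=r^{-\nu}Z_n(s_n)+o_p(1)\ge-o_p(1).$$
Thus $s_n/r=o_p(1)$ by (C3), and then $s_n=O_p(1)$ by (A.4) and (A.6).

Since $s_n$ is also within $o_p(1)$ of $K_l$, we have $\lim_j\limsup_n\mathrm{pr}(\mathrm{dist}(s_n,D_{lj})>\delta)=0$ for each $\delta>0$. So (A.3) supplies the upper bound matching (A.6). Replacing $Z_n$ by $Z_n^0$ on $D_{lj}$, we obtain
$$\lim_j\limsup_n\mathrm{pr}\Big(\big|Z_n(s_n)-\max_{D_{lj}}Z_n^0\big|>\epsilon\Big)=0.\tag{A.7}$$

It remains to verify (A.5) for the two terms of $\bar\Pi$. For $l=1$ take $S_n=r\Xi$ and $s_n=r\bar\xi$. For $l=2$ take $S_n=r(\{\bar\theta\}\times\Xi_2(\bar\theta))$ and $s_n=r(\bar\theta,\bar\psi)$. The last two parts of (A.5) follow from (A2) and (B3). The Hausdorff distance is zero except when $l=2$ in the bootstrap case. In particular, the sample case with $l=1$ already shows that $r_n\hat\theta_n=O_p(1)$.

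In the remaining case, (B4) bounds the distance, with probability tending to one, by $(1+C_H)r_m|\hat\theta_n|=O_p(r_m/r_n)$. By (G2) and the Cauchy–Schwarz inequality, $\Sigma(s_0,s_0)>0$ for some $s_0$. With $c=\max(1,|s_0|)$, we have $g_{s_0/r_n,0}\in\mathcal G_{c/r_m}$ for large $n$. Therefore (A.2) gives
$$\Sigma(s_0,s_0)+o(1)=n^{-1}r_n^{2\nu}Pg_{s_0/r_n,0}^2\le C\,\frac mn\Big(\frac{r_n}{r_m}\Big)^{2\nu}.$$
Hence $r_m/r_n\to0$, as required. ∎

### A.3. Proof of Theorem 3.1

*Finite-dimensional limits.* Let $Z$ be a Gaussian process on $K_1$ with mean $\Lambda$ and covariance $\Sigma$. Fix finitely many $s_l\in K_1$ and $\lambda_l\in\mathbb R$, and put
$$h_k=k^{-1}r_k^\nu\sum_l\lambda_l\,g_{s_l/r_k,0},\qquad\text{so that}\qquad\sum_l\lambda_lZ_n^0(s_l)=\sum_iw_ih_k(X_i).$$
By (G1) and (G2), $kPh_k$ and $kPh_k^2$ converge to the mean and variance of $\sum_l\lambda_lZ(s_l)$, and $k(Ph_k)^2\to0$. By (A6) and (C1), $kP[h_k^2;|h_k|>\epsilon]\to0$. The Lindeberg theorem gives
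$$(Pe^{\mathrm ih_k})^k\to\mathbb E\exp\Big\{\mathrm i\sum_l\lambda_lZ(s_l)\Big\}.$$
This is finite-dimensional convergence of $Z_n^0$ to $Z$ in the sample case.

In the bootstrap case, the characteristic function given $\mathcal X_n$ is $(\mathbb P_ne^{\mathrm ih_m})^m$, where $\mathbb P_n$ is the empirical distribution. Since $|y^m-z^m|\le m|y-z|$ on the unit disc,
$$\mathbb E\big|(\mathbb P_ne^{\mathrm ih_m})^m-(Pe^{\mathrm ih_m})^m\big|\le m\,\mathbb E\big|(\mathbb P_n-P)(e^{\mathrm ih_m}-1)\big|\le m\Big(\frac{Ph_m^2}{n}\Big)^{1/2}=O\Big(\sqrt{\frac mn}\Big).\tag{A.8}$$
So the conditional characteristic functions have the same limit in $L_1$. It follows that
$$\mathbb E\big[f\big((Z_n^0(s_l))_l\big)\mid\mathcal X_n\big]\to\mathbb Ef\big((Z(s_l))_l\big)\quad\text{in }L_1\tag{A.9}$$
for every bounded continuous $f$. Indeed, dominated convergence gives (A.9) for Fourier transforms of integrable functions. These are uniformly dense among continuous functions vanishing at infinity, which suffices because the limit is a probability measure.

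*The limit process.* Restricted to a finite subset of $K_1$, the events in (A.3) and (A.4) are open conditions on the values of $Z_n$. The portmanteau theorem and monotone convergence transfer both bounds to $Z$ on any countable dense set $D\subset K_1$. Almost surely, then, $Z$ is uniformly continuous on bounded subsets of $D$, and $Z(s)\le-C_0|s|^\nu/4$ for all large $s\in D$.

Extend $Z$ from $D$ to the closure $\bar K_1$ by continuity. The extension is a version of $Z$, because any given point of $K_1$ could have been included in $D$. The process $\mathbb Z(s,u)=Z(s)-Z(0,u)$ has the stated properties, and
$$T=\sup_{K_1}Z-\sup_{K_2}Z$$
is finite. Moreover, $T_j=\max_{D_{1j}}Z-\max_{D_{2j}}Z\to T$ almost surely.

*Passage to the pivot.* In the bootstrap case, for bounded Lipschitz $f$,
$$\begin{aligned}
\mathbb E\big|\mathbb E[f(\bar\Pi)\mid\mathcal X_n]-\mathbb Ef(T)\big|
\le{}&\mathbb E|f(\bar\Pi)-f(T_{nj})|\\
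&+\mathbb E\big|\mathbb E[f(T_{nj})\mid\mathcal X_n]-\mathbb Ef(T_j)\big|+|\mathbb Ef(T_j)-\mathbb Ef(T)|.
\end{aligned}$$
Let $n\to\infty$ and then $j\to\infty$. The three terms vanish by Lemma A.3, (A.9) and bounded convergence, respectively. In the sample case, the same inequality without conditioning gives $\mathbb Ef(\bar\Pi)\to\mathbb Ef(T)$. Approximating the indicator of $(-\infty,x]$ from above and below by Lipschitz functions proves (i) and (ii). ∎

### A.4. Proof of Proposition 3.1

*Scaling.* Put $\kappa_n=r_n^{2\nu}/n$ and take $s_0$ with $\Sigma(s_0,s_0)>0$. Suppose that $l_n\ge n$ and $\rho_n=r_{l_n}/r_n\to\rho<\infty$ along a subsequence. Since $s/r_n=\rho_ns/r_{l_n}$, conditions (G2), (A7) and (C1) give
$$(\kappa_{l_n}/\kappa_n)\{\Sigma(s,s')+o(1)\}\to\Sigma(\rho s,\rho s').$$
Taking $s=s'=s_0$ shows that $\kappa_{l_n}/\kappa_n$ has a finite limit $\gamma(\rho)$, and hence
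$$\Sigma(\rho s,\rho s')=\gamma(\rho)\Sigma(s,s')\qquad(s,s'\in K_1).\tag{A.10}$$
By (A.2), $\Sigma(s,s)\le C|s|^{2\alpha_0}$ for $|s|\ge1$. Iterating (A.10) therefore gives $\gamma(\rho)\le\rho^{2\alpha_0}$.

Take $l_n=n+1$. Applying (A.2) with $k=n+1$ and $c=\rho_n\max(1,|s_0|)$ gives $\Sigma(s_0,s_0)+o(1)\le C\rho_n^{2(\alpha_0-\nu)}$, so $\rho_n$ is bounded. Each limit point $\rho\ge1$ satisfies $\rho^{2\nu}=\gamma(\rho)\le\rho^{2\alpha_0}$. Thus $r_{n+1}/r_n\to1$, and consequently every $\rho\ge1$ arises from some choice of $l_n$.

The function $\gamma$ is multiplicative with $\gamma(1)=1$. It is continuous because $\Sigma$ is the covariance of a continuous Gaussian process. So $\gamma(\rho)=\rho^{2\chi}$ for some $\chi\le\alpha_0<\nu$, and (A.10) extends to all $\rho>0$ by substitution.

Extend $\Lambda$ and $\Sigma$ continuously to $\bar K_1$, put $W=Z-\Lambda$, and define
$$T(\lambda)=\max_{\bar K_1}(W+\lambda\Lambda)-\max_{\bar K_2}(W+\lambda\Lambda)\qquad(\lambda>0).$$
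By (G1), $\Lambda(\rho s)=\rho^\nu\Lambda(s)$. With $\rho=\lambda^{-1/(\nu-\chi)}$, the process $s\mapsto(W+\lambda\Lambda)(\rho s)$ therefore has the law of $\rho^\chi Z$, and tends to $-\infty$ at infinity. Since $\Lambda\le0$, the maxima are almost surely attained for all $\lambda>0$ at once. Also,
$$T(\lambda)\overset{d}{=}\lambda^\beta T,\qquad\beta=1-\frac{\nu}{\nu-\chi}<1.\tag{A.11}$$

*A fact about maxima.* Suppose that $M_l(t)=\sup_{\bar K_l}(f+te)$, $l=1,2$, are finite on an open interval, and let $y(t)$ be differentiable. For all but countably many solutions $t$ of $M_1(t)-M_2(t)=y(t)$, every pair of maximisers $s_1\in\bar K_1$, $s_2\in\bar K_2$ satisfies
$$e(s_1)-e(s_2)=y'(t).\tag{A.12}$$
To see this, discard the isolated solutions and the points where either convex function $M_l$ is not differentiable. Both sets are countable. At any other solution, $M_l'(t)=e(s_l)$ and $M_1'(t)-M_2'(t)=y'(t)$.

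*Exclusion of atoms.* Fix $x\ne0$ and let $E_\lambda=\{T(\lambda)=\lambda^\beta x\}$. We apply (A.12) twice. The events involved are measurable, jointly with $\lambda$, because the paths are continuous and the sets of maximisers are compact.

First fix $\lambda$. If $\Sigma(v,v)>0$, write $W=W^\circ+W(v)e$, where $e=\Sigma(\cdot,v)/\Sigma(v,v)$ and $W^\circ$ is independent of $W(v)$. Condition on $W^\circ$, and apply (A.12) with $f=W^\circ+\lambda\Lambda$, $t=W(v)$ and $y$ constant. The suprema are finite for almost every $t$, and hence for every $t$ by convexity. As $W(v)$ has a density, almost surely on $E_\lambda$ every pair of maximisers satisfies $\Sigma(s_1,v)=\Sigma(s_2,v)$. This equality is trivial if $\Sigma(v,v)=0$.

Let $v$ run through a countable dense set. It follows that $(s_1,s_2)$ lies in the nonrandom set $\{(s,s'):\mathrm{Var}(W(s)-W(s'))=0\}$. By continuity and separability, almost surely $W(s)=W(s')$ throughout that set. Hence, almost surely on $E_\lambda$,
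$$\lambda\{\Lambda(s_1)-\Lambda(s_2)\}=T(\lambda)=\lambda^\beta x.$$

Next fix the path $W$, and apply (A.12) with $f=W$, $e=\Lambda$, $t=\lambda$ and $y(\lambda)=\lambda^\beta x$. For all but countably many $\lambda$ at which $E_\lambda$ occurs,
$$\lambda\{\Lambda(s_1)-\Lambda(s_2)\}=\beta\lambda^\beta x.$$
The last two displays are incompatible, since $\beta\ne1$ and $x\ne0$. Fubini's theorem gives $\int_1^2\mathrm{pr}(E_\lambda)\,d\lambda=0$. By (A.11), the integrand equals $\mathrm{pr}(T=x)$. ∎
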